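\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbf{R}}
\def\N{\mathbb{N}}
\def\X{\mathbb{X}}
\def\A{\mathbb{A}}
\def\h{\mathbf{I}}
\def\one{\mathbf{1}}
\def\al{\alpha}
\def\ee{\varepsilon}
\def\ph{\varphi}

\begin{document}

\title{Average-Cost Optimality Equations without Assumption LEC: Unique Borel Solutions of Arbitrarily High Baire Class}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For Markov decision processes (MDPs) with weakly continuous transitions, Feinberg, Kasyanov, and Liang derived the average-cost optimality equation from lower semi-equicontinuity, pointwise convergence, and uniform integrability of discounted relative value functions. This paper shows what happens when the first condition fails only on a closed discrete set. For every bounded Borel function $f$ on $[0,1]$ we construct such an MDP, with a closed planar state space, compact action space, and bounded continuous costs, whose optimality equation has exactly one Borel solution up to an additive constant. This solution equals $f$ on a segment on which all discounted values are constant. Existence of a Borel solution is $\mathbf{\Sigma}^1_2$-complete within a family of such MDPs with identical discounted values. Both results also hold for uncontrolled Feller chains if lower semi-equicontinuity and pointwise convergence are not required. In contrast, if the state and action spaces are compact and the data are continuous, then pointwise boundedness of the discounted relative values yields a solution of Baire class at most two, with an infimum in place of the minimum. The class two cannot be lowered.
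\end{abstract}

\section{Introduction}

For a Markov decision process (MDP) with state space $\X,$ action space $\A,$ costs $c,$ and transition probabilities $q,$ the average-cost optimality equation (ACOE) reads
\begin{equation}\label{acoe}
w^*+u(x)=\inf_{a\in\A}\Big[c(x,a)+\int_\X u(y)q(dy|x,a)\Big],\qquad x\in\X,
\end{equation}
where $w^*$ is the optimal average cost. It is usually solved by letting the discount factor $\al$ tend to one in the relative values $u_\al=v_\al-\inf v_\al,$ where $v_\al$ is the discounted value function. For weakly continuous $q,$ the inequality ``$\ge$'' in \eqref{acoe} comes from Fatou's lemma
\begin{equation}\label{fatou}
\int\liminf_{n\to\infty,\,y\to x}f_n(y)\,\mu(dx)\le\liminf_{n\to\infty}\int f_n(x)\,\mu_n(dx),
\end{equation}
which holds for Borel functions $f_n\ge0$ and probabilities $\mu_n$ converging weakly to $\mu$ on a metric space \cite{FKZ14,Ser}.

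The equality needs more. It was obtained from equicontinuity and domination of the functions $u_\al$ in \cite{FL} and \cite[Theorem 5.5.4]{HLL}. Feinberg, Kasyanov, and Liang~\cite{FKL} weakened these conditions to Assumption~\textbf{LEC}, which permits discontinuous solutions. In one of their examples the solution is the Dirichlet function, but there the cost is the Dirichlet function too. If the data are continuous, then the solutions provided by \cite{FKL} are pointwise limits of continuous functions. One may therefore hope that a finer limit theorem would produce a solution whenever one exists, or that a weaker condition on $u_\al$ would be necessary and sufficient.

This paper rules out both possibilities. We consider MDPs with continuous data on closed subsets of the plane that satisfy all but one of the hypotheses of either of the two ACOE theorems in \cite{FKL}. For such MDPs the Borel solution of \eqref{acoe} can be unique up to a constant and equal to any prescribed bounded Borel function on a segment. Moreover, existence of a Borel solution is a $\mathbf{\Sigma}^1_2$-complete property, even when all the functions $v_\al$ are fixed. In the examples $\X$ is not compact and $\sup_xu_\al(x)$ may grow arbitrarily slowly as $\al\uparrow1.$ This is sharp. For continuous data and pointwise bounded $u_\al,$ equation \eqref{acoe} has a solution of Baire class at most two if $\X$ is compact or $u_\al$ is uniformly bounded.

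The closest earlier counterexample is due to Cavazos-Cadena~\cite{CC}, who showed that conditions giving the optimality inequality on a countable state space need not give the equation. On such a space equicontinuity and convergence along a subsequence are automatic, so the obstruction is integrability. Here all transitions have finite supports. Further sufficient conditions for the ACOE are given in \cite{FKP}. Our constructions use a theorem of Christensen~\cite{Chr} on finitely additive set functions and a theorem of Adams and Kechris~\cite{AK} on Borel uniformization. Greb\'{\i}k and Vidny\'anszky~\cite{GV} proved $\mathbf{\Sigma}^1_2$-completeness for Borel systems of linear equations over finite fields. As in their work, Baire category is used here to make finitary equations enforce infinitary ones. The additional task is to do this inside an optimality equation while keeping the discounted values under control.

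Section~\ref{s:known} recalls the known conditions for the ACOE. Section~\ref{s:add} constructs systems of linear equations with prescribed Borel solutions. Section~\ref{s:main} converts them into MDPs and contains the main results. Section~\ref{s:comp} treats compact state spaces and uniformly bounded relative values.

\section{Known Sufficient Conditions for Optimality Equations}\label{s:known}

Let $\N:=\{0,1,\ldots\},$ let $\X$ and $\A$ be Borel subsets of Polish spaces, and let $\h$ denote an indicator. We call an MDP \emph{continuous} if $\A$ is compact, $c$ is bounded and continuous, and $q(\cdot|x,a)$ is weakly continuous in $(x,a).$ Only continuous MDPs are considered below. They satisfy Assumption~\textbf{W*} of \cite{FKL}. For them, Assumption~\textbf{S*} of \cite{FKL} means that $q(\cdot|x,a)$ is setwise continuous in $a$ for each $x.$

For $\al\in[0,1]$ put
\[
T_\al u(x):=\inf_{a\in\A}\Big[c(x,a)+\al\int_\X u(y)q(dy|x,a)\Big],\qquad T:=T_1.
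\]
These operators preserve the class of bounded continuous functions and the class of lower semi-continuous functions bounded below. For $\al<1,$ the optimal discounted cost $v_\al=\lim_nT_\al^n0$ is continuous, and it is the only bounded Borel fixed point of $T_\al.$ Let $m_\al:=\inf_xv_\al(x)$ and $u_\al:=v_\al-m_\al.$ Let $w^*$ be the infimum, over initial states and policies, of the upper limit of the expected cost per step.

A \emph{solution of the ACOE} is a Borel function $u:\X\to\R$ for which the integrals in \eqref{acoe} are defined and \eqref{acoe} holds. No growth condition is imposed. In \cite{FKL} the infimum is also required to be attained by a stationary policy, and we indicate when this is the case.

\medskip\noindent\textbf{Assumption B.} $\sup_{\al\in[0,1)}u_\al(x)<+\infty$ for every $x\in\X.$

\medskip\noindent\textbf{Assumption LEC.} For some sequence $\al_n\uparrow1$:
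\begin{itemize}
\item[(i)] $\{u_{\al_n}\}$ is lower semi-equicontinuous, that is, for each $\ee>0$ every $x$ has a neighborhood on which $u_{\al_n}>u_{\al_n}(x)-\ee$ for all $n;$
\item[(ii)] $\{u_{\al_n}\}$ converges pointwise;
\item[(iii)] $\lim_{K\to\infty}\limsup_n\int u_{\al_n}\h\{u_{\al_n}\ge K\}\,dq(\cdot|x,a)=0$ for all $x$ and $a.$
\end{itemize}

\begin{theorem}[{Optimality inequality; \cite{FKZ12}, \cite[Theorem 7.2]{FKL}}]\label{t:acoi}
Let a continuous MDP satisfy Assumption~\textbf{B}, and let $\al_n\uparrow1.$ Then $\lim_{\al\uparrow1}(1-\al)m_\al=w^*,$ and the nonnegative real-valued lower semi-continuous function $h(x):=\liminf_{n\to\infty,\,y\to x}u_{\al_n}(y)$ satisfies $w^*+h\ge Th.$
\end{theorem}

\begin{theorem}[{Optimality equation; \cite[Theorems 7.5 and 7.7]{FKL}}]\label{t:lec}
Let a continuous MDP satisfy Assumption~\textbf{B} and one of the following conditions:
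\begin{itemize}
\item[\rm(W)] Assumptions \textbf{LEC}{\rm(i,ii,iii)};
\item[\rm(S)] Assumptions \textbf{S*} and \textbf{LEC}{\rm(ii,iii)}.
\end{itemize}
Then $\lim_nu_{\al_n}$ solves the ACOE, and a stationary policy attains the infimum.
\end{theorem}

Continuous functions form Baire class zero. For a countable ordinal $\xi\ge1,$ a function is of \emph{Baire class $\xi$} if it is a pointwise limit of a sequence of functions of lower classes. No such class contains all bounded Borel functions on $[0,1];$ see \cite[Sections 22 and 24]{Kec}. The solutions in Theorem~\ref{t:lec} are of class one.

A \emph{tree} is a set $\tau$ of pairs $(r,s)$ of finite sequences from $\N$ of equal length that is closed under simultaneous truncation. Identified with their indicators, trees form a compact metrizable space $\mathrm{Tr}.$ Let $\mathrm{FBU}$ be the set of trees $\tau$ with a \emph{full Borel uniformization}, that is, a Borel map $F:\N^\N\to\N^\N$ such that $(x|n,F(x)|n)\in\tau$ for all $x$ and $n.$ Here $x|n$ is the initial segment of $x$ of length $n.$

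A set is $\mathbf{\Sigma}^1_2$ if it is a projection of a coanalytic set. It is \emph{$\mathbf{\Sigma}^1_2$-complete} if, in addition, every $\mathbf{\Sigma}^1_2$ subset of $\N^\N$ is its preimage under a Borel map. Such a set is neither analytic nor coanalytic.

\begin{theorem}[{Adams and Kechris \cite[Lemma 5.3]{AK}; see also \cite[Corollary 3.2]{TV}}]\label{t:ak}
The set $\mathrm{FBU}$ is $\mathbf{\Sigma}^1_2$-complete.
\end{theorem}

\section{Additive Systems with Prescribed Borel Solutions}\label{s:add}

Let $\Omega:=\{0,1\}^\N,$ let $\sigma$ be the left shift on $\Omega,$ let $\one:=(1,1,\ldots),$ and let $\delta^n\in\Omega$ have a single $1,$ at position $n.$ The set $\Delta:=\{(\omega,\omega')\in\Omega^2:\omega+\omega'\in\Omega\}$ of pairs with disjoint supports is homeomorphic to $\Omega.$

We start with two category arguments. The first is due to Christensen~\cite{Chr}, and the second is a standard obstruction to measurable coboundaries.

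\begin{lemma}\label{l:cat}
{\rm(i)} If $\mu:\Omega\to\R$ is Borel and $\mu(\omega)+\mu(\omega')=\mu(\omega+\omega')$ on $\Delta,$ then $\mu(\omega)=\sum_n\omega_n\mu(\delta^n)$ for all $\omega\in\Omega.$

{\rm(ii)} If Borel functions $H_i:\Omega\to\R$ and real numbers $a_i$ satisfy $H_i(\eta)=a_i\eta_0+H_{i+1}(\sigma\eta)$ for all $i\in\N$ and $\eta\in\Omega,$ then $a_i\to0.$
\end{lemma}

\begin{proof}
Every Borel function on $\Omega$ has a continuous restriction to a comeager set \cite[Theorem 8.38]{Kec}. Let $G$ be such a set for $\mu$ in (i) and for $H_0$ in (ii).

(i) Identify $\Omega$ with the family of subsets of $\N.$ The claim is clear for finite sets. By enumerating an infinite set, we reduce it to the claim for $\N,$ which states that $\mu([n,\infty))\to0.$ Identify ordered partitions $(E_1,E_2,E_3)$ of $\N$ with points of $\{1,2,3\}^\N.$ For $i\ne j$ and $n\in\N,$ the maps sending a partition to $E_i$ and to $E_i\cup(E_j\cap[n,\infty))$ act on each coordinate by a surjection $\{1,2,3\}\to\{0,1\}.$ They are thus continuous and open, and the preimages of $G$ under them are comeager. Choose a partition in all these preimages. Since $E_i\cup(E_j\cap[n,\infty))\to E_i$ within $G,$ additivity gives $\mu(E_j\cap[n,\infty))\to0.$ It remains to sum over $j.$

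(ii) We have $H_0(\eta)=\sum_{j\le i}a_j\eta_j+H_{i+1}(\sigma^{i+1}\eta).$ Let $\eta^{(i)}$ be $\eta$ with the $i$th coordinate changed, and choose $\eta\in G$ with $\eta^{(i)}\in G$ for all $i.$ Then $|a_i|=|H_0(\eta^{(i)})-H_0(\eta)|\to0.$
\end{proof}

Call a space \emph{admissible} if it is a topological sum of countably many spaces homeomorphic to compact subsets of $[0,1]\times\Omega.$ Countable sums and products with $\Omega$ preserve admissibility. Placing the summands in the squares $[0,1]\times[2i,2i+1],$ $i\in\N,$ realizes an admissible space as a closed subset of $\R^2.$

\begin{definition}[Additive system]
An additive system consists of admissible spaces $V$ and $J,$ two distinct isolated points $o,e\in V,$ and continuous maps $p_1,p_2,p_3:J\to V.$ Its solution is a Borel function $\ph:V\to\R$ such that $\ph(o)=0,$ $\ph(e)=1,$ and
\[
\ph(p_1j)+\ph(p_2j)=\ph(p_3j),\qquad j\in J.
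\]
\end{definition}

We refer to points of $V$ as variables and to points of $J$ as relations, and we specify a system by listing its relations. A relation $\ph(z)=\ph(z')$ stands for $\ph(z)+\ph(o)=\ph(z').$

\begin{lemma}[Prescribed solutions]\label{l:f}
For each Borel function $f:[0,1]\to[0,1]$ there is an additive system with exactly one solution $\ph$ such that $0\le\ph\le1$ and $\ph=f$ on a summand $I$ of $V$ that is a copy of $[0,1].$
\end{lemma}

\begin{proof}
Let $\mathcal F$ be the class of functions $f$ for which such a system exists.

If $C\subset[0,1]$ is closed, take $V=\{o,e\}\sqcup[0,1]$ and write $[0,1]\setminus C$ as a union of compact sets $C_n,$ $n\in\N.$ The relations $\ph(y)=\ph(e)$ for $y\in C$ and $\ph(y)=\ph(o)$ for $y\in C_n$ show that $\h_C\in\mathcal F.$

If $f\in\mathcal F,$ add to its system a new copy $\{y':y\in I\}$ of $I.$ The relations $\ph(y)+\ph(y')=\ph(e)$ give $1-f\in\mathcal F.$ Using $\ph(y')+\ph(y')=\ph(y)$ instead gives $f/2\in\mathcal F.$

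Let $f_n\in\mathcal F$ and $\sum_nf_n\le1.$ Take the sum of their systems, identify all the points $o,$ and identify all the points $e.$ Denote by $y^n$ the point $y$ of the distinguished segment of the $n$th system. Add the variables $(y,\omega)\in[0,1]\times\Omega,$ a new copy $\{y'\}$ of $[0,1],$ and the relations
\[
\ph(y,\omega)+\ph(y,\omega')=\ph(y,\omega+\omega'),\qquad \ph(y,\delta^n)=\ph(y^n),\qquad \ph(y,\one)=\ph(y'),
\]
where $y\in[0,1],$ $(\omega,\omega')\in\Delta,$ and $n\in\N.$ By Lemma~\ref{l:cat}(i), this system has exactly one solution, and $\ph(y,\omega)=\sum_n\omega_nf_n(y).$ Hence $\sum_nf_n\in\mathcal F.$

By Dynkin's $\pi$-$\lambda$ theorem, $\mathcal F$ contains the indicators of all Borel sets. Finally, every Borel $f:[0,1]\to[0,1]$ equals $\sum_{n\ge1}2^{-n}\h_{B_n}$ for some Borel sets $B_n.$
\end{proof}

\begin{lemma}[Coding of trees]\label{l:tree}
There are additive systems indexed by $\tau\in\mathrm{Tr},$ with common $V,J,o,e$ and with maps $p_i$ jointly continuous in $(\tau,j),$ that have no solution if $\tau\notin\mathrm{FBU}$ and have a $\{0,1\}$-valued solution if $\tau\in\mathrm{FBU}.$
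\end{lemma}

\begin{proof}
For a finite or infinite sequence $r$ from $\N,$ let $r^*$ be the binary word $0^{r_0}10^{r_1}1\ldots.$ For finite $r,$ let $C_r\subset\Omega$ be the compact set of sequences starting with $r^*.$ The variables are $o,$ $e,$ and the triples $(s,y,\omega),$ where $s$ is a finite sequence from $\N$ and $y,\omega\in\Omega.$ Writing $sn$ for $s$ followed by $n,$ impose the relations
\begin{gather*}
\ph(s,y,\omega)+\ph(s,y,\omega')=\ph(s,y,\omega+\omega'),\qquad(\omega,\omega')\in\Delta,\\
\ph(s,y,\delta^n)=\ph(sn,y,\one),\qquad \ph(\emptyset,y,\one)=\ph(e).
\end{gather*}
For each pair $(r,s)$ of equal length and each $y\in C_r,$ add the relation $\ph(s,y,\one)=\ph(o)$ if $(r,s)\notin\tau,$ and the trivial relation $\ph(o)=\ph(o)$ otherwise. On each summand of $J$ the maps $p_i$ depend on at most one coordinate of $\tau,$ so they are jointly continuous.

Let $\ph$ be a solution. Lemma~\ref{l:cat}(i) gives $\ph(s,y,\one)=\sum_n\ph(sn,y,\one).$ For $x\in\N^\N,$ start with $s=\emptyset$ and repeatedly append the least $n$ with $\ph(sn,x^*,\one)\ne0.$ This defines a Borel map $F:\N^\N\to\N^\N.$ The last group of relations shows that $(x|n,F(x)|n)\in\tau$ for all $n.$

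Conversely, let $F$ be a full Borel uniformization of $\tau.$ Each $y\in\Omega$ is either $x^*$ for a unique $x\in\N^\N,$ or $r^*$ followed by zeros for a unique finite $r.$ Put $x(y):=x$ in the first case and $x(y):=r00\ldots$ in the second. This map is Borel, and $r$ is an initial segment of $x(y)$ whenever $y\in C_r.$ Set $\ph(s,y,\omega):=\omega_n$ if $sn$ is an initial segment of $F(x(y)),$ and $\ph(s,y,\omega):=0$ if there is no such $n.$ All the relations hold.
\end{proof}

\section{MDPs with Prescribed Relative Value Functions}\label{s:main}

This section states the main results and then proves them by a single construction.

\subsection{Main results}

\begin{definition}[Types W and S]
Consider a continuous MDP such that $\X$ is a closed subset of $\R^2,$ each measure $q(\cdot|x,a)$ is concentrated on at most eight points, and $\sup_{\al\in[0,1)}u_\al$ is bounded on compact sets.
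\begin{itemize}
\item It is of type~W if $\lim_{\al\uparrow1}u_\al(x)$ exists for all $x,$ and every point outside some closed discrete set has a neighborhood on which all the functions $u_\al$ are constant.
\item It is of type~S if $\A$ is a singleton.
\end{itemize}
\end{definition}

MDPs of both types satisfy Assumptions \textbf{W*}, \textbf{B}, and \textbf{LEC}(iii), and even the domination condition \textbf{EC}(ii) of \cite{FKL}. For type~W, the only hypothesis of Theorem~\ref{t:lec}(W) that may fail is \textbf{LEC}(i), and it may fail only on a closed discrete set. For type~S, the only hypothesis of Theorem~\ref{t:lec}(S) that may fail is \textbf{LEC}(ii). In this case the ACOE is the Poisson equation of a Feller chain.

\begin{theorem}[Prescribed relative value functions]\label{t:main}
Let $f:[0,1]\to\R$ be a bounded Borel function, and let $g:[0,1)\to[1,\infty)$ satisfy $g(\al)\to\infty$ as $\al\uparrow1.$ For each of the types W and S there is an MDP of this type with $[0,1]\times\{0\}\subset\X$ such that:
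\begin{itemize}
\item[\rm(i)] the ACOE has a solution $u$ that is bounded below and satisfies $u(y,0)=f(y)$ for all $y\in[0,1],$ and a stationary policy attains the infimum;
\item[\rm(ii)] every Borel solution of the ACOE differs from $u$ by a constant;
\item[\rm(iii)] each function $v_\al$ is constant on $[0,1]\times\{0\};$
\item[\rm(iv)] $\sup_xu_\al(x)\le Cg(\al)$ for some constant $C$ and all $\al\in[0,1).$
\end{itemize}
\end{theorem}

The following corollary is obtained by choosing $f$ outside a given Baire class.

\begin{corollary}[No bound on the Baire class]
For each countable ordinal $\xi$ and each of the types W and S, there is an MDP of this type whose ACOE has a Borel solution, unique up to a constant, and has no solution of Baire class $\xi.$
\end{corollary}

In particular, for infinite $\xi,$ the solution cannot be obtained from the functions $u_\al$ by finitely many arithmetic operations and upper or lower limits along sequences, including limits in two parameters as in \eqref{fatou}.

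\begin{theorem}[Complexity of solvability]\label{t:sigma}
For each of the types W and S there are MDPs $(\X,\A,c,q_\tau),$ $\tau\in\mathrm{Tr},$ of this type such that:
\begin{itemize}
\item[\rm(i)] $q_\tau(\cdot|x,a)$ is weakly continuous in $(\tau,x,a);$
\item[\rm(ii)] the functions $v_\al,$ $\al\in[0,1),$ do not depend on $\tau;$
\item[\rm(iii)] the set of $\tau$ for which the ACOE has a Borel solution is $\mathbf{\Sigma}^1_2$-complete.
\end{itemize}
The set in {\rm(iii)} does not change if the solution is required to be nonnegative and the infimum to be attained by a stationary policy.
\end{theorem}

Suppose that \textbf{LEC}(i) in Theorem~\ref{t:lec}(W), or \textbf{LEC}(ii) in Theorem~\ref{t:lec}(S), is to be replaced with a condition that is necessary and sufficient for solvability. By Theorem~\ref{t:sigma}, this cannot be a condition on the functions $v_\al$ alone. Nor can it be a condition on the full data that defines an analytic or coanalytic set of parameters in every continuous family of MDPs.

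\subsection{From an additive system to a linear recursion}

Fix an additive system $(V,J,o,e,p_1,p_2,p_3)$ and one of the two types. An optimality equation provides one equation per state, whereas a variable of an additive system may occur in many relations. We first pass to a recursion with one equation per point.

For type~W put $V':=V$ and $J':=J.$ For type~S put $V':=V\sqcup\Omega$ and $J':=J\sqcup\Delta\sqcup\{j_0\},$ where $(\omega,\omega')\in\Delta$ is the relation $\ph(\omega)+\ph(\omega')=\ph(\omega+\omega'),$ and $j_0$ is the relation $\ph(\one)=\ph(e).$ Let $\theta$ act as the shift on the added summands $\Omega$ and $\Delta,$ and as the identity on the rest of $V'$ and $J'.$ Put $b(\omega):=\omega_0-\omega_1$ on the added summand $\Omega,$ and $b:=0$ on $V.$

Let $Y$ be the sum of $V'$ and its copy $\{\bar z:z\in V'\},$ with $\theta\bar z:=\overline{\theta z}$ and $b(\bar z):=-b(z).$ Let $W_0$ be the sum of $J'$ and one more copy of $V',$ with the action of $\theta$ defined above. Define $r_1,r_2,r_3:W_0\to Y$ by
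\[
(r_1,r_2,r_3)(j):=(p_1j,p_2j,\overline{p_3j}),\quad j\in J',\qquad (r_1,r_2,r_3)(z):=(z,\bar z,o),\quad z\in V'.
\]
Then
\begin{equation}\label{comm}
r_i\theta w=\theta r_iw\quad\text{and}\quad\sum_{i=1}^3b(r_iw)=0,\qquad w\in W_0.
\end{equation}
Put $W_{n+1}:=W_n\times\Omega$ and $\theta(w,\eta):=(\theta w,\sigma\eta),$ and set $b:=0$ on every $W_n.$ The space $Z:=Y\sqcup W_0\sqcup W_1\sqcup\ldots$ is admissible. Define continuous maps $S_1,S_2,S_3:Z\to Z$ by
\[
(S_1z,S_2z,S_3z):=
\begin{cases}
(\theta z,o,o),& z\in Y,\\
(\theta r_1z,\theta r_2z,\theta r_3z),& z\in W_0,\\
(\theta z,o,o),& z=(w,\eta)\in W_{n+1},\ \eta_0=0,\\
(\theta z,\theta w,o),& z=(w,\eta)\in W_{n+1},\ \eta_0=1.
\end{cases}
\]
Here and below $o$ and $e$ are the points of $V\subset Y.$ Consider the recursion
\begin{equation}\label{rec}
\psi_t(z)=b(z)+\sum_{i=1}^3\psi_{t+1}(S_iz),\qquad\psi_t(o)=0,\qquad z\in Z,\ t\ge1.
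\end{equation}
The values on $W_0$ will measure violations of the relations, and $W_{n+1}$ will force the values on $W_n$ to vanish.

Extend each solution $\ph$ of the additive system to a function $\hat\ph$ on $Z$ by setting $\hat\ph(\omega):=\omega_0$ on the added summand $\Omega$ of $V',$ $\hat\ph(\bar z):=-\hat\ph(z),$ and $\hat\ph:=0$ on every $W_n.$

\begin{lemma}\label{l:rec}
For Borel functions $\psi_t:Z\to\R,$ $t\ge1,$ the following statements are equivalent:
\begin{itemize}
\item[\rm(a)] \eqref{rec} holds and, in the case of type~W, $\psi_t(e)=1$ for all $t;$
\item[\rm(b)] the additive system has a solution $\ph$ such that $\psi_t=\hat\ph$ for all $t.$
\end{itemize}
\end{lemma}

\begin{proof}
We have $\hat\ph=b+\hat\ph\circ\theta$ on $Y$ and $\sum_i\hat\ph\circ r_i=0$ on $W_0.$ In view of \eqref{comm}, (b) implies (a).

Assume (a). For $w\in W_n$ and $t\ge1,$ the functions $H_i(\eta):=\psi_{t+i}(\theta^iw,\eta)$ satisfy the condition of Lemma~\ref{l:cat}(ii) with $a_i=\psi_{t+i+1}(\theta^{i+1}w).$ Therefore
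\begin{equation}\label{van}
\lim_{i\to\infty}\psi_{t+i}(\theta^iw)=0.
\end{equation}
For $w\in W_0,$ formulae \eqref{rec} and \eqref{comm} give
\[
\psi_t(w)=\sum_i\psi_{t+1}(\theta r_iw)=\sum_i[\psi_t(r_iw)-b(r_iw)]=\sum_i\psi_t(r_iw).
\]
This identity, applied to $t+1$ and $\theta w,$ shows that $\psi_{t+1}(\theta w)=\sum_i\psi_{t+1}(\theta r_iw)=\psi_t(w).$ By \eqref{van}, all $\psi_t$ vanish on $W_0.$ If they vanish on $W_n,$ then $\psi_t=\psi_{t+1}\circ\theta$ on $W_{n+1},$ and by \eqref{van} they vanish on $W_{n+1}.$ So they vanish on every $W_n.$

Since $\sum_i\psi_t\circ r_i=0,$ we have $\psi_t(\bar z)=-\psi_t(z),$ and $\psi_t$ satisfies all relations in $J'.$ On $V,$ \eqref{rec} states that $\psi_t=\psi_{t+1}.$ This proves (b) for type~W. For type~S, additivity gives $\psi_t(0,0,\ldots)=0.$ Then \eqref{rec} yields, for all $t,$ that $\psi_t(\delta^0)=1,$ $\psi_t(\delta^1)=-1+1=0,$ and $\psi_t(\delta^n)=\psi_{t+1}(\delta^{n-1})=0$ for $n\ge2.$ By Lemma~\ref{l:cat}(i), $\psi_t(\omega)=\omega_0.$ The relation $j_0$ gives $\psi_t(e)=1,$ and (b) follows.
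\end{proof}

\subsection{From the recursion to an MDP}

Let $g$ be as in Theorem~\ref{t:main}. Choose $\beta_t\in[0,1)$ with $g\ge6^t$ on $[\beta_t,1),$ and integers $N_t\ge6^t/(1-\beta_t)$ with $N_{t+1}\ge6N_t,$ $t\in\N.$ For $\al\in[0,1)$ put
\[
\rho_t:=\frac1{\al+(1-\al)N_t}.
\]
Then $0<\rho_{t+1}\le\rho_t\le1.$ Considering the cases $\al\ge\beta_t$ and $\al<\beta_t$ separately, we obtain
\begin{equation}\label{grow}
3^t\rho_t\le2^{-t}g(\al).
\end{equation}

\noindent\emph{States.} Let $Z_0:=\{o\}.$ For type~S, let $Z_t:=Z$ for $t\ge1.$ For type~W and $t\ge1,$ let $Z_t$ consist of $Z$ and the isolated \emph{countdown points} $(n,\ee,l),$ where $1\le n\le t,$ $\ee=\pm1,$ and $l=1,2,\ldots.$ The summand $\{o\}$ is enlarged to the one-point compactification of this set of points, so that $(n,\ee,l)\to o$ as $l\to\infty.$ We write $(n,\ee,0)=(n,\ee,\infty):=o.$ The state space $\X$ is the sum of the spaces $\{t\}\times Z_t,$ $t\in\N.$ It is admissible, and we realize it as a closed subset of $\R^2.$ The coordinate $t$ is called the \emph{level}.

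\medskip\noindent\emph{Actions.} For type~S there is one action. For type~W the actions are the pairs $(k,s)$ in the compact set
\[
\A:=\big(\{1,2,\ldots,\infty\}\times[\tfrac12,\tfrac34]\big)\cup\big(\{1\}\times[0,\tfrac12]\big).
\]

\noindent\emph{Costs.} For every action, the cost at $(t,z)$ is $-600\cdot3^t/N_t+d(t,z),$ where
\[
d(t,z):=\frac{3^tb(z)}{N_t},\quad z\in Z,\qquad d(t,(n,\ee,l)):=\frac{50\,\ee\,3^n}{N_n}\h\{l\le N_n\},\quad 1\le l<\infty.
\]

\noindent\emph{Transitions.} From $(t,z)$ the level moves to $t+1$ with probability $1/N_t$ and stays at $t$ otherwise. The second coordinate moves as follows.
\begin{itemize}
\item[(T1)] Let $z\in Z,$ and let $z\ne e$ for type~W. If the level stays, so does $z.$ If the level moves, $z$ is replaced with $S_iz,$ where $i$ is uniform on $\{1,2,3\}.$
\item[(T2)] A countdown point $(n,\ee,l)$ is replaced with $(n,\ee,l-1).$
\item[(T3)] For type~W, under action $(k,s)$ and independently of the move of the level, $e$ is replaced with $(t,1,N_t),$ $(t,-1,N_t+k),$ or $(t,1,N_t+2k)$ with the respective probabilities
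\[
\frac{s^2}{50(1-s)^2},\qquad\frac{2s}{50(1-s)^2},\qquad\frac1{50(1-s)^2},
\]
whose sum is at most $49/50.$ With the remaining probability $e$ is replaced with $o.$
\end{itemize}

The costs are bounded because $3^t/N_t\le2^{-t}.$ They are continuous because $d$ vanishes near each point $(t,o).$ The transitions are weakly continuous, since the maps $S_i$ are continuous and fix $o,$ the point $e$ is isolated, and $(n,\ee,l)\to o$ as $l\to\infty.$ Each transition has at most eight possible outcomes.

The level-dependent part of the cost keeps the minimum of $v_\al$ at $(0,o).$ Rule (T3) makes the discounted values at $(t,e)$ and $(t,o)$ equal, while the ACOE forces a difference of $3^t$ between these states. The next two lemmas verify this.

\begin{lemma}[Discounted values]\label{l:disc}
The constructed MDP is of the chosen type, $w^*=0,$ and $u_\al\le2400\,g(\al).$ Each function $v_\al$ is constant on $\{1\}\times V$ and does not depend on the maps $p_1,p_2,p_3.$
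\end{lemma}

\begin{proof}
Fix $\al\in[0,1).$ The levels form an uncontrolled Markov chain. Let $\gamma_t$ be the expected discounted sum of the function $n\mapsto600\cdot3^n/N_n$ along this chain started at $t.$ Then $\gamma_t=\rho_t(600\cdot3^t+\al\gamma_{t+1}),$ that is,
\begin{equation}\label{gam}
\gamma_t-\gamma_{t+1}=\rho_t\big[600\cdot3^t-(1-\al)N_t\gamma_{t+1}\big].
\end{equation}
Since $0\le(1-\al)\gamma_{t+1}\le600\cdot3^{t+1}/N_{t+1}\le300\cdot3^t/N_t,$
\begin{equation}\label{gam2}
300\cdot3^t\rho_t\le\gamma_t-\gamma_{t+1}\le600\cdot3^t\rho_t.
\end{equation}
We have $v_\al(t,z)=-\gamma_t+\chi(t,z),$ where $\chi$ is the unique bounded Borel solution of $\chi=\inf_a[d+\al\int\chi\,dq].$ At states governed by (T1) this equation is equivalent to
\begin{equation}\label{chi}
\chi(t,z)=\rho_t\Big[3^tb(z)+\frac\al3\sum_{i=1}^3\chi(t+1,S_iz)\Big].
\end{equation}
We now exhibit a Borel solution with $\chi(t,o)=0$ and
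\begin{equation}\label{chib}
|\chi(t,z)|\le100\max_{1\le n\le t}3^n\rho_n,\qquad t\ge1.
\end{equation}
By \eqref{grow} it is bounded, so it is the required one.

For type~S, let $\chi(t,z):=0$ for $z\in\bigcup_nW_n,$ and
\[
\chi(t,z):=3^t\sum_{i=0}^\infty\al^i\rho_t\cdots\rho_{t+i}\,b(\theta^iz),\qquad z\in Y.
\]
Equation \eqref{chi} holds on $Y$ by substitution, on $W_0$ by \eqref{comm}, and trivially on the other sets $W_n.$ The partial sums of the numbers $b(\theta^iz)$ lie in $[-1,1],$ and their weights are nonincreasing. Summation by parts gives $|\chi(t,z)|\le3^t\rho_t.$

For type~W, let $\chi(t,z):=0$ for $z\in Z,$ and
\[
\chi(t,(n,\ee,l)):=\frac{50\,\ee\,3^n}{N_n}\sum_{i=1}^{\min\{l,N_n\}}\al^{l-i}.
\]
The absolute value of this expression is at most $50\cdot3^n\min\{1,1/((1-\al)N_n)\}\le100\cdot3^n\rho_n.$ The equation for $\chi$ holds at states governed by (T1) because $b=0,$ and at countdown points by substitution. At $(t,e),$ the action $(k,s)$ gives
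\[
d+\al\int\chi\,dq=\frac{\al\,3^t}{N_t}\Big(\sum_{i=0}^{N_t-1}\al^i\Big)\frac{(s-\al^k)^2}{(1-s)^2}\ge0,\qquad\text{where }\al^\infty:=0.
\]
Take the least $k\ge1$ with $\al^k\le3/4.$ If $k\ge2,$ then $\al^k>(3/4)^2>1/2.$ So $(k,\al^k)\in\A$ in all cases, and the minimum equals $0=\chi(t,e).$

For both types, \eqref{gam2} gives $\gamma_0-\gamma_t\ge300\cdot3^{n-1}\rho_{n-1}\ge100\cdot3^n\rho_n$ for $1\le n\le t.$ By \eqref{chib}, $|\chi(t,z)|\le\gamma_0-\gamma_t.$ Hence $m_\al=v_\al(0,o)=-\gamma_0,$ and
\begin{equation}\label{ual}
u_\al(t,z)=\gamma_0-\gamma_t+\chi(t,z)\le1200\sum_{n<t}3^n\rho_n\le\min\{600\cdot3^t,\ 2400\,g(\al)\}.
\end{equation}
A compact set meets finitely many levels, so $\sup_\al u_\al$ is bounded on it.

The level tends to infinity almost surely and $3^n/N_n\to0.$ Thus $(1-\al)\gamma_t\to0$ as $\al\uparrow1$ for each $t,$ and $w^*=0$ by Theorem~\ref{t:acoi}. By \eqref{gam}, $\gamma_0-\gamma_t\to300(3^t-1).$ For type~W, the explicit form of $\chi$ now shows that $u_\al$ converges pointwise. In this case $u_\al$ is constant on each open set $\{t\}\times(Z\setminus\{o\}),$ and the countdown points are isolated. The remaining points $(t,o),$ $t\in\N,$ form a closed discrete set.

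Finally, for both types $\chi=0$ on $\{1\}\times V,$ and the formulae for $\gamma_t$ and $\chi$ do not involve the maps $p_i.$
\end{proof}

\begin{lemma}[Solutions of the ACOE]\label{l:sol}
The solutions of the ACOE for the constructed MDP are exactly the functions $u^\ph+\mathrm{const},$ where $\ph$ is a solution of the additive system and
\[
u^\ph(t,z):=300\cdot3^t+
\begin{cases}
3^t\hat\ph(z),&z\in Z,\\
50\,\ee\,3^n\min\{l,N_n\}/N_n,&z=(n,\ee,l),\ 1\le l<\infty.
\end{cases}
\]
For each of them a stationary policy attains the infimum. If $|\ph|\le1,$ then $u^\ph\ge0.$
\end{lemma}

\begin{proof}
Let $u:\X\to\R$ be a Borel function. The ACOE at $(t,o)$ states that $u(t+1,o)-u(t,o)=600\cdot3^t.$ So it holds at all these states if and only if $u(t,o)=300\cdot3^t+\mathrm{const}.$ Assume this, and put $\tilde u(t,z):=u(t,z)-u(t,o).$ Since the level moves in the same way from $(t,z)$ and from $(t,o),$ the ACOE is equivalent to
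\begin{equation}\label{til}
\tilde u=\inf_a\Big[d+\int\tilde u\,dq\Big].
\end{equation}
Put $\psi_t(z):=3^{-t}\tilde u(t,z)$ for $z\in Z$ and $t\ge1.$ At states governed by (T1), equation \eqref{til} reads $\tilde u(t,z)=3^tb(z)+\frac13\sum_i\tilde u(t+1,S_iz),$ which is \eqref{rec}. For type~S, Lemma~\ref{l:rec} gives the stated description.

Consider type~W. By induction on $l,$ simultaneously for all levels, \eqref{til} holds at all countdown points if and only if
\[
\tilde u(t,(n,\ee,l))=50\,\ee\,3^n\min\{l,N_n\}/N_n,\qquad 1\le l<\infty.
\]
Given this, the expression in brackets in \eqref{til} at $(t,e)$ equals
\[
3^t\,\frac{s^2-2s+1}{(1-s)^2}=3^t\quad\text{if }k<\infty,\qquad\qquad 3^t\,\frac{s^2}{(1-s)^2}\ge3^t\quad\text{if }k=\infty,
\]
where the inequality holds because $s\ge1/2.$ Thus \eqref{til} at the states $(t,e)$ means that $\psi_t(e)=1$ for all $t.$ This condition implies \eqref{rec} at $z=e,$ so Lemma~\ref{l:rec} applies again. The action $(1,1/2)$ attains the infimum at every state. The last claim is immediate from the formula for $u^\ph.$
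\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Constants can be added to solutions, and multiplying $c$ by a positive number multiplies $v_\al$ and all solutions by this number. So we may assume that $0\le f\le1.$ Apply the construction to the system given by Lemma~\ref{l:f} for $f/3,$ and place the summand $\{1\}\times I$ of $\X$ in the plane as $[0,1]\times\{0\}.$ On this segment $u^\ph=900+f.$ Statements (i) and (ii) for $u:=u^\ph-900$ follow from Lemma~\ref{l:sol}. Statements (iii) and (iv) follow from Lemma~\ref{l:disc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sigma}]
Apply the construction, with one fixed sequence $\{N_t\},$ to the systems from Lemma~\ref{l:tree}. The tree affects only the maps $S_i$ on $W_0,$ and these maps are jointly continuous in $(\tau,z).$ This proves (i), and Lemma~\ref{l:disc} gives (ii). By Lemmas~\ref{l:tree} and~\ref{l:sol}, the ACOE has no solution for $\tau\notin\mathrm{FBU}.$ For $\tau\in\mathrm{FBU}$ it has a nonnegative solution, and a stationary policy attains the infimum. Theorem~\ref{t:ak} completes the proof.
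\end{proof}

\begin{remark}
The irregularity can be transferred to policies. Take $f=\h_B$ for a Borel set $B\subset[0,1],$ and add a new segment of states $y\in[0,1]$ with two choices. The first leads to the point $y$ of $\{1\}\times I$ at no cost, and the second leads to $(1,o)$ at cost $1/2.$ For every discount factor only the first choice is optimal. In the ACOE, however, the second choice is the only minimizer for $y\in B,$ and the first is the only minimizer for $y\notin B.$
\end{remark}

\section{Compact State Spaces and Uniformly Bounded Relative Values}\label{s:comp}

The next theorem shows that in Theorem~\ref{t:main} the set $\X$ cannot be made compact and the function $g$ cannot be bounded. It uses no part of Assumption~\textbf{LEC}. Its proof combines a Baire category argument on a minimal set, familiar from topological dynamics, with the standard monotone iteration of a supersolution.

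\begin{theorem}[Solutions of Baire class two]\label{t:comp}
Let a continuous MDP satisfy Assumption~\textbf{B}. Suppose that $\X$ is compact or that $\sup_{\al,x}u_\al(x)<+\infty.$ Then \eqref{acoe} has a solution that is bounded below and is of Baire class two. If Assumption~\textbf{S*} also holds, in particular if $\A$ is finite, then a stationary policy attains the infimum.
\end{theorem}

The class two cannot be lowered, even when both alternatives hold. The example below is of a kind known in the theory of coboundaries; cf.\ Quas~\cite{Q}.

\begin{example}
Let $\X$ be the compact set of sequences in $\{-1,0,1\}^\N$ whose nonzero terms alternate in sign. There is one action, the transition is the left shift, and $c(x)=x_0.$ Then $|v_\al|\le1,$ so $u_\al\le2$ and $w^*=0.$ Every solution of the ACOE satisfies $u(x)=u(0,0,\ldots)+\sum_nx_n$ for finitely supported $x.$ Any initial segment of a point of $\X$ can be continued either by zeros, or by one nonzero term followed by zeros. The values of $u$ at these two points differ by one. Hence $u$ has no continuity points and is not of Baire class one.\hfill$\square$
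\end{example}

\begin{proof}[Proof of Theorem~\ref{t:comp}]
Call a closed set $F\subset\X$ invariant if $q(F|x,a)=1$ for all $x\in F$ and $a\in\A.$

\emph{Step 1. There are a nonempty invariant set $F$ and a constant $D$ such that $u_\al\le D$ on $F$ for all $\al.$}
Only the case of compact $\X$ needs a proof. The intersection of a chain of nonempty invariant sets is nonempty. It equals the intersection of countably many of them, so it is invariant. By Zorn's lemma there is a minimal nonempty invariant set $F.$

The functions $u_\al$ are continuous and pointwise bounded. By Baire's theorem they are uniformly bounded on a nonempty relatively open set $G_0\subset F.$ The sets
\[
G_{i+1}:=G_i\cup\{x\in F:q(G_i|x,a)>0\text{ for some }a\in\A\}
\]
are relatively open by weak continuity. The set $F\setminus\bigcup_iG_i$ is invariant and differs from $F,$ so it is empty.

Suppose that $D_n:=\max_Fu_{\al_n}\to\infty$ for some discount factors $\al_n.$ On $F$ define $f_n:=D_n-u_{\al_n}\ge0$ and $f(x):=\liminf_{n\to\infty,\,F\ni y\to x}f_n(y).$ The equation $v_\al=T_\al v_\al$ can be written as
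\begin{equation}\label{dcoe}
w_\al+u_\al=T_\al u_\al,\qquad\text{where }w_\al:=(1-\al)m_\al.
\end{equation}
Since $|w_\al|\le\|c\|:=\sup|c|$ and $u_\al\ge0,$ it gives $f_n(x)\ge\int_Ff_n\,dq(\cdot|x,a)-2\|c\|$ for $x\in F$ and $a\in\A.$ Choose $n_k\uparrow\infty$ and $y_k\to x$ in $F$ with $f_{n_k}(y_k)\to f(x).$ Inequality \eqref{fatou} for the measures $q(\cdot|y_k,a)$ on $F$ yields
\[
f(x)\ge\int_Ff(y)q(dy|x,a)-2\|c\|,\qquad x\in F,\ a\in\A.
\]
As $f=+\infty$ on $G_0,$ induction shows that $f=+\infty$ on every $G_i,$ and thus on $F.$ However, each $f_n$ has a zero in $F,$ and $f$ vanishes at any limit point of the sequence of these zeros. This is a contradiction.

\emph{Step 2. A lower bound for $v_\al.$}
By \eqref{dcoe}, $w_\al+u_\al\le Tu_\al\le w_\al+(1-\al)D+u_\al$ on $F.$ Since $F$ is invariant, these inequalities can be iterated. For $\al,\beta\in[0,1)$ we obtain on $F$
\[
nw_\beta\le T^nu_\beta\le T^nu_\al+D\le n[w_\al+(1-\al)D]+2D.
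\]
Divide by $n,$ let $n\to\infty,$ and then let $\beta\uparrow1.$ Theorem~\ref{t:acoi} gives $w^*\le w_\al+(1-\al)D.$ Subtracting $w^*$ from $c$ changes neither $u_\al$ nor the solutions of the ACOE, so we assume that $w^*=0.$ Then $m_\al\ge-D,$ and
\begin{equation}\label{low}
v_\al\ge u_\al-D\ge-D\quad\text{on }\X.
\end{equation}

\emph{Step 3. Monotone iteration.}
Fix a sequence $\al_n\uparrow1,$ take $h$ from Theorem~\ref{t:acoi}, and put $h_i:=T^ih.$ We claim that $h_i$ is lower semi-continuous and
\begin{equation}\label{it}
v_\al\le h_i+i(1-\al)D,\qquad\al\in[0,1).
\end{equation}
Since $h\ge0$ and $T_\al h\le Th\le h,$ we have $v_\al=\lim_nT_\al^n0\le h,$ which is the claim for $i=0.$ If the claim holds for $i,$ then $h_i$ is bounded below, so $h_{i+1}$ is defined and lower semi-continuous. By \eqref{low},
\[
v_\al=T_\al v_\al\le Tv_\al+(1-\al)D\le h_{i+1}+(i+1)(1-\al)D.
\]
This proves the claim.

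The sequence $\{h_i\}$ is nonincreasing because $Th\le h.$ Letting $\al=\al_n\uparrow1$ in \eqref{low} and \eqref{it}, we get $h-D\le h_i\le h.$ Hence $u:=\lim_ih_i$ satisfies $h-D\le u\le h.$ It is of Baire class two, since real-valued lower semi-continuous functions on a metric space are of class one.

For all $(x,a)$ we have $\int h_i\,dq(\cdot|x,a)\downarrow\int u\,dq(\cdot|x,a).$ Indeed, if $h$ is integrable, this is dominated convergence, and otherwise all these integrals equal $+\infty.$ Interchanging the infima over $i$ and $a$ gives $Tu=\inf_iTh_i=u.$

Under Assumption~\textbf{S*}, the function $c(x,a)+\int u\,dq(\cdot|x,a)$ is Borel in $(x,a)$ and lower semi-continuous in $a.$ Since $\A$ is compact, it has a Borel minimizer by the selection theorem of Brown and Purves~\cite{BP}.
\end{proof}

\end{document}
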